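# A short proof of the convergence rates in the matrix normal graphical model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Yin and Li (2012) gives Frobenius-norm rates for the $l_1$ penalized estimates of the two precision matrices of a matrix normal distribution. We derive these rates by applying an elementary graphical lasso inequality twice. As printed, the theorem is false: we give examples in which no local minimizer attains the rates, with or without the normalization $b_{11}=1$. We therefore fix the scale by the determinant of the larger precision matrix. With this correction, we prove both rates under exactly the original hypotheses when the dimensions both diverge or both stay bounded. In the remaining case the constant in the lower bound on the tuning parameters must be large enough, and we show that this requirement cannot be dropped. A short additional argument extends the rates to every local minimizer.

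*Keywords:* Gaussian graphical model; Identifiability; $l_1$ penalized likelihood; Matrix normal distribution; Rate of convergence

## 1. Introduction

Matrix normal graphical models describe the conditional dependence among the rows and among the columns of a random matrix by two sparse precision matrices. Allen and Tibshirani [1] proposed to estimate both by penalized likelihood. Yin and Li [14, Theorem 3] stated convergence rates for a local minimizer as the dimensions grow, and Leng and Tang [6] stated faster rates for smaller tuning parameters. Tsiligkaridis et al. [12] analyzed the iterates of the alternating algorithm, and Zhou [15] studied estimates built from sample correlation matrices. Sun et al. [11] and Lyu et al. [7] used the fact that, when one precision matrix is held at any fixed value, the population minimizer in the other is a multiple of the truth.

The closest work is that of Sun and Khare [10]. They showed that the proofs in [6,14] are incomplete: among other problems, only part of the boundary of a neighborhood is examined, and the scale is never fixed. Under a determinant constraint, they proved a bound on a weighted sum of the two squared errors. Their proof has seven steps. It expands the objective function into eight terms, two of which mix the errors of the two matrices. Their rate is faster than that of [14], but it concerns smaller tuning parameters and does not contain the theorem considered here.

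This paper gives a proof in which no mixed term arises. We compare the minimizer with two pairs, each differing from it in only one matrix, and each comparison is an ordinary graphical lasso inequality. The other matrix depends on the data, but this is harmless because our concentration bound holds for all positive definite matrices at once. The only probabilistic result we quote for the rates is the standard bound on the singular values of a Gaussian matrix.

Several ingredients are known. Determinant normalizations appear in [3,10], and [10] uses the fact that the trace of the error is then of second order. The proportionality behind our rescaling appears in [7,11,12]. Lemma 4.2 is a form of the argument of Rothman et al. [9]; see also [5,8]. Our contribution is the reduction to two separate comparisons, its extension to all local minimizers, and the counterexamples.

Section 2 specifies the model and its normalization. Section 3 writes the penalized likelihood as a graphical lasso objective in each matrix. Section 4 states the results and Section 5 discusses their scope. The proofs are collected in the Appendix.

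## 2. Matrix normal graphical model and its normalization

Let $Y_1,\dots,Y_n$ be independent $p\times q$ random matrices with $\mathrm{vec}(Y_h)\sim N(0,V_0\otimes U_0)$ and $pq\ge2$. The precision matrices are $A_0=U_0^{-1}$ and $B_0=V_0^{-1}$. The dimensions and the parameters may depend on $n$. For every $x\in\mathbb R^p$,
$$Y_h^Tx\sim N\big(0,(x^TU_0x)V_0\big).\tag{1}$$
Transposing the data exchanges the two precision matrices, so we assume throughout that $p\le q$.

The pairs $(wA_0,B_0/w)$, $w>0$, all define the same distribution. Writing $|\cdot|$ for the determinant, we remove this ambiguity by working on
$$\mathcal M=\{(A,B):A\succ0,\ B\succ0,\ |B|=|B_0|\},$$
which contains exactly one pair for each distribution in the model. Our results hold for any representative $(A_0,B_0)$ satisfying the conditions below, including the one with $(B_0)_{11}=1$ used in [14]. With the convention $|B_0|=1$, the set $\mathcal M$ involves no unknown quantity.

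## 3. $l_1$-penalized likelihood as a function of one precision matrix

Let $\|A\|_{\rm off}=\sum_{i\ne j}|a_{ij}|$. The objective function of [14] is
$$\phi(A,B)=-q\log|A|-p\log|B|+\frac1n\sum_{h=1}^n\mathrm{tr}(AY_hBY_h^T)+\lambda\|A\|_{\rm off}+\rho\|B\|_{\rm off},$$
and that of the graphical lasso [4,9] is
$$g(\Theta;S,\mu)=\mathrm{tr}(S\Theta)-\log|\Theta|+\mu\|\Theta\|_{\rm off}.$$
Define the scales $\sigma(A)=\mathrm{tr}(U_0A)/p$ and $\tau(B)=\mathrm{tr}(V_0B)/q$, and put
$$S_1(B)=\frac1{nq\,\tau(B)}\sum_{h=1}^nY_hBY_h^T,\qquad S_2(A)=\frac1{np\,\sigma(A)}\sum_{h=1}^nY_h^TAY_h.$$
With $\sigma=\sigma(A)$ and $\tau=\tau(B)$, substitution shows that on $\mathcal M$,
$$\phi(A,B)=q\,g\Big(\tau A;\,S_1(B),\frac{\lambda}{q\tau}\Big)+\text{terms free of }A,\tag{2}$$
$$\phi(A,B)=p\sigma\,g\Big(B;\,S_2(A),\frac{\rho}{p\sigma}\Big)+\text{terms free of }B.\tag{3}$$
Identity (3) holds because $\log|B|$ is constant on $\mathcal M$, so its coefficient is irrelevant.

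## 4. Asymptotic theorems

We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\infty$ for the largest absolute entry. Let $s_1$ and $s_2$ count the nonzero off-diagonal entries of $A_0$ and $B_0$. Set $L=\log p+\log q$ and
$$\alpha=\sqrt{qL/n},\qquad\beta=\sqrt{pL/n},\qquad r_A=\alpha\sqrt{p+s_1},\qquad r_B=\beta\sqrt{q+s_2}.$$

### 4.1. Rates of convergence

In this notation, the hypotheses of [14, Theorem 3] are as follows, for some constants $\kappa\ge1$ and $c>0$.

(A) The eigenvalues of $A_0$ lie in $[1/\kappa,\kappa]$.

(B) The eigenvalues of $B_0$ lie in $[1/\kappa,\kappa]$.

(C) $\lambda=O\{(1+\sqrt p/(\sqrt{s_1}+1))\,q\alpha\}$.

(D) $\rho=O\{(1+\sqrt q/(\sqrt{s_2}+1))\,p\beta\}$.

(E) $\lambda\ge cq\alpha$ and $\rho\ge cp\beta$ for large $n$.

(F) $r_A^2L^{k-1}=O(1)$ and $r_B^2L^{l-1}=O(1)$ for some $k,l>1$.

Passing to the representative with $|B_0|=1$ preserves these conditions, with $\kappa^2$ in place of $\kappa$.

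The first lemma controls the quantities
$$\delta_1=\sup_{B\succ0}\|S_1(B)-U_0\|_\infty,\qquad\delta_2=\sup_{A\succ0}\|S_2(A)-V_0\|_\infty.$$

**Lemma 4.1.** *Assume (A) and (B). If $t>0$ and $\sqrt q+t\le\sqrt n$, then with probability at least $1-2(p^2+q^2)e^{-t^2/2}$,*
$$\delta_1\le3\kappa(\sqrt q+t)/\sqrt n,\qquad\delta_2\le3\kappa(\sqrt p+t)/\sqrt n.$$

The second lemma is deterministic and concerns a single precision matrix.

**Lemma 4.2.** *Let $\Theta_0\succ0$ be a $d\times d$ matrix with eigenvalues at most $\kappa$ and with $s$ nonzero off-diagonal entries. Let $\|S-\Theta_0^{-1}\|_\infty\le\delta$ and $\mu\ge0$, and suppose that*
$$\xi:=\delta\sqrt{d+s}+\mu\sqrt s+d(\delta-\mu)_+\le\frac1{4\kappa}.\tag{4}$$
*Then every $\Theta\succ0$ with $g(\Theta;S,\mu)\le g(\Theta_0;S,\mu)$ satisfies*
$$\|\Theta-\Theta_0\|_F\le4\kappa^2\xi,\qquad0\le\mathrm{tr}(\Theta_0^{-1}\Theta)-d-\log|\Theta_0^{-1}\Theta|\le4\kappa^2\xi^2.$$

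Together with (2) and (3), the lemmas give the main result.

**Theorem 1** (Rate of convergence). *Assume (A)–(F). Unless $p$ and $q$ both diverge or both stay bounded, assume also that $c\ge15\kappa$. Then, with probability tending to one, $\phi$ has a local minimizer $(\hat A,\hat B)$ on $\mathcal M$ for which*
$$\|\hat A-A_0\|_F^2=O_P\Big\{\frac{q(p+s_1)L}{n}\Big\},\qquad\|\hat B-B_0\|_F^2=O_P\Big\{\frac{p(q+s_2)L}{n}\Big\}.\tag{5}$$

These are the two rates stated in [14]. The next theorem shows that it does not matter which local minimizer is taken.

**Theorem 2** (All local minimizers). *Under the assumptions of Theorem 1, $\phi$ attains its minimum on $\mathcal M$ with probability tending to one, and (5) holds uniformly over all local minimizers of $\phi$ on $\mathcal M$.*

### 4.2. Counterexamples to the uncorrected statement

Theorem 1 differs from the printed statement in the normalization and, in one case, in the requirement on $c$. In [14], a local minimizer could mean an unconstrained one, an unconstrained one rescaled afterwards to have $b_{11}=1$, or one subject to the constraint $b_{11}=1$. The following proposition refutes all three readings, however large $c$ is and even when both dimensions diverge.

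**Proposition 4.1.** *Let $p$ and $q$ be even, with $p/q\to0$ and $pqL^2/n=O(1)$. Let $A_0$ and $B_0$ be block diagonal with every block equal to $\left(\begin{smallmatrix}1&1/2\\1/2&1\end{smallmatrix}\right)$, and let $\lambda=cq\alpha$ and $\rho=cp\beta$ for a fixed $c>0$. Then (A)–(F) hold. For every fixed $C$, with probability tending to one, there is no pair with*
$$\|A-A_0\|_F\le Cr_A,\qquad\|B-B_0\|_F\le Cr_B\tag{6}$$
*such that $(wA,B/w)$ is a local minimizer of $\phi$ for some $w>0$, either without constraint or with the $(1,1)$ entry of the second matrix held fixed.*

The requirement on $c$ is the usual one that the penalty exceed the noise level. It cannot be omitted from Theorem 1.

**Proposition 4.2.** *Let $p=1$, $q=\lceil n^{1/3}\rceil$, $A_0=1$, $B_0=I_q$, $\lambda=q\alpha$ and $\rho=\beta/4$. Then (A)–(F) hold. For every fixed $C$, with probability tending to one, no local minimizer of $\phi$ on $\mathcal M$ satisfies (6).*

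## 5. Discussion

The likelihood is constant along the curves $w\mapsto(wA,B/w)$, but the penalty is not. An unconstrained local minimizer must therefore satisfy $\lambda\|A\|_{\rm off}=\rho\|B\|_{\rm off}$, and this balance can force too much shrinkage on one of the matrices. For this reason the scale has to be fixed as part of the optimization.

Once the determinant is fixed, the two estimation problems interact only through the scalars $\sigma$ and $\tau$. We constrain the larger matrix because the error in $\tau$ is then negligible, as (A.4) shows.

We have not tried to improve the rates, and we do not treat the limit distributions or the sparsistency results of [14]. As in [10], the theorems concern the constrained problem and not the output of the unconstrained alternating algorithm.

## Appendix

We use one standard fact ([2, Theorem II.13]; [13, Corollary 5.35]). For $m\le n$, the singular values of an $n\times m$ matrix of independent standard normal variables all lie within $\sqrt m+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$. Consequently, if $z_1,\dots,z_n$ are independent $N(0,\Sigma)$ vectors in $\mathbb R^m$ and $\eta=(\sqrt m+t)/\sqrt n\le1$, then with at least that probability
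$$(1-3\eta)\Sigma\preceq\frac1n\sum_{h=1}^nz_hz_h^T\preceq(1+3\eta)\Sigma.\tag{A.1}$$

**Proof of Lemma 4.1.** Fix $x\ne0$ and apply (A.1) to the vectors in (1), with $m=q$. Multiplying by $B$, taking traces and dividing by $\mathrm{tr}(V_0B)$ gives
$$|x^T\{S_1(B)-U_0\}x|\le3\eta\,x^TU_0x\quad\text{simultaneously for all }B\succ0.$$
Take a union bound over the $p^2$ nonzero vectors $x=e_i\pm e_j$, $i\le j$. By polarization, the $(i,j)$ entry of $S_1(B)-U_0$ is at most $3\eta\{(U_0)_{ii}+(U_0)_{jj}\}/2\le3\kappa\eta$ in absolute value. The same argument applied to the $Y_h^T$ bounds $\delta_2$. □

**Proof of Lemma 4.2.** Put $\Delta=\Theta-\Theta_0$ and $D=\mathrm{tr}(\Theta_0^{-1}\Theta)-d-\log|\Theta_0^{-1}\Theta|$. Let $T$ be the support of $\Theta_0$, including the diagonal. The hypothesis on $g$ and the Cauchy–Schwarz inequality give
$$\begin{aligned}D&\le-\mathrm{tr}\{(S-\Theta_0^{-1})\Delta\}+\mu(\|\Theta_0\|_{\rm off}-\|\Theta\|_{\rm off})\\&\le\delta\sum_T|\Delta_{ij}|+\mu\sum_{T,\,i\ne j}|\Delta_{ij}|+(\delta-\mu)\sum_{T^c}|\Delta_{ij}|\le\xi\|\Delta\|_F.\end{aligned}$$
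Let $x_i>-1$ be the eigenvalues of $\Theta_0^{-1/2}\Delta\Theta_0^{-1/2}$ and let $x=(\sum_ix_i^2)^{1/2}$. Then $\|\Delta\|_F\le\kappa x$ and
$$D=\sum_i\{x_i-\log(1+x_i)\}=\sum_ix_i^2\int_0^1\frac{v\,dv}{1+vx_i}\ge\frac{x^2}{2(1+x)}.$$
Hence $x\le2\kappa\xi(1+x)\le2\kappa\xi+x/2$. Thus $x\le4\kappa\xi$, and both conclusions follow. □

**Proof of Theorem 1.** By passing to subsequences, we may assume that $q\to\infty$ or that $q$ is bounded. In both cases $r_A,r_B\to0$: in the first by (F), and in the second because they are $O(n^{-1/2})$.

Let $(\hat A,\hat B)$ minimize $\phi$ over the compact set
$$\mathcal K=\{(A,B)\in\mathcal M:\ A_0/2\preceq A\preceq2A_0,\ \ B_0/2\preceq B\preceq2B_0\}.$$
Both $\sigma=\sigma(\hat A)$ and $\tau=\tau(\hat B)$ lie in $[1/2,2]$, and the pairs $(A_0/\tau,\hat B)$ and $(\hat A,B_0)$ belong to $\mathcal K$. Put $\mu_1=\lambda/(q\tau)$ and $\mu_2=\rho/(p\sigma)$. Comparing $(\hat A,\hat B)$ with these two pairs, we obtain from (2) and (3)
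$$\begin{aligned}g(\tau\hat A;S_1(\hat B),\mu_1)&\le g(A_0;S_1(\hat B),\mu_1),\\g(\hat B;S_2(\hat A),\mu_2)&\le g(B_0;S_2(\hat A),\mu_2).\end{aligned}\tag{A.2}$$

Let $\xi_1$ and $\xi_2$ be the corresponding values of (4), with $\delta=\delta_1$ and $\delta=\delta_2$. We claim that $\xi_1=O_P(r_A)$ and $\xi_2=O_P(r_B)$. Conditions (C) and (D) give $\mu_1\sqrt{s_1}=O(r_A)$ and $\mu_2\sqrt{s_2}=O(r_B)$. If $q$ is bounded, Lemma 4.1 makes the other terms of (4) $O_P(n^{-1/2})$, which suffices since $L\ge\log2$. If $q\to\infty$, Lemma 4.1 with $t=\sqrt{6L}$ gives, with probability tending to one,
$$\delta_1\le3\kappa\alpha\big(L^{-1/2}+\sqrt{6/q}\big),\qquad\delta_2\le3\kappa\beta\big(L^{-1/2}+\sqrt{6/p}\big).\tag{A.3}$$
Here either $p\to\infty$ or $c\ge15\kappa>6\sqrt6\,\kappa$. So for large $n$, (E) yields $\delta_1\le c\alpha/2\le\mu_1$ and $\delta_2\le c\beta/2\le\mu_2$, which proves the claim.

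Now apply Lemma 4.2 to both lines of (A.2). Since $|\hat B|=|B_0|$, it gives
$$\|\tau\hat A-A_0\|_F=O_P(r_A),\qquad\|\hat B-B_0\|_F=O_P(r_B),\qquad0\le q(\tau-1)=O_P(r_B^2).$$
To remove the factor $\tau$, note that $q+s_2\le q^2$ and $p\le q$ imply $\sqrt p\,r_B/q\le\sqrt p\,\beta\le\sqrt p\,\alpha\le r_A$. As $\|\hat A\|_F\le2\kappa\sqrt p$,
$$\|\hat A-A_0\|_F\le\|\tau\hat A-A_0\|_F+2\kappa\sqrt p\,(\tau-1)=O_P(r_A+r_Ar_B)=O_P(r_A).\tag{A.4}$$
This proves (5). Both errors tend to zero in probability. By (A) and (B), with probability tending to one $(\hat A,\hat B)$ is therefore interior to $\mathcal K$ relative to $\mathcal M$, and so is a local minimizer on $\mathcal M$. □

The proof of the main theorem is now complete. The remaining proofs concern its extension and the counterexamples.

**Proof of Theorem 2.** Since $pq/n\le r_A^2/L\to0$, we may apply (A.1) to $\mathrm{vec}(Y_h)$ with $t=n^{1/4}$. With probability tending to one, for all $A,B\succ0$,
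$$\tfrac12\sigma(A)\tau(B)\le\frac1{npq}\sum_h\mathrm{tr}(AY_hBY_h^T)\le2\sigma(A)\tau(B).\tag{A.5}$$
On $\mathcal M$, the arithmetic–geometric mean inequality gives $\tau\ge1$ and $|A|\le\sigma^p|A_0|$. Thus $\phi\ge pq(\sigma\tau/2-\log\sigma)+\text{constant}$. On a sublevel set of $\phi$, it follows that $\sigma$ and $\tau$ are bounded. So is $-\log|A|$ from above, as the other terms of $\phi$ are constant or nonnegative. Sublevel sets are therefore compact and the minimum is attained.

Let $(\hat A,\hat B)$ be any local minimizer on $\mathcal M$. By convexity, $\hat A$ is globally optimal given $\hat B$. To see that $\hat B$ is also globally optimal given $\hat A$, put
$$f(B)=\frac1n\sum_h\mathrm{tr}(\hat AY_hBY_h^T)+\rho\|B\|_{\rm off}.$$
The function $f(B)-f(\hat B)(|B|/|B_0|)^{1/q}$ is convex, since $|B|^{1/q}$ is concave. It vanishes at $\hat B$, and it is nonnegative near $\hat B$ by homogeneity and local minimality. Hence it is nonnegative for all $B\succ0$, which proves the optimality of $\hat B$. In particular, (A.2) holds.

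Comparing $\hat B$ with $|B_0|^{1/q}I_q$, which has zero penalty, and using (A.5), we get $1\le\tau\le4\kappa^2$. This again gives $\xi_1=O_P(r_A)$, because $\delta_1=o_P(\alpha)$ when $q\to\infty$. Lemma 4.2 yields $\|\tau\hat A-A_0\|_F=O_P(r_A)$, so $\sigma\tau=1+o_P(1)$. Hence $1/(8\kappa^2)\le\sigma\le2$ with probability tending to one. Then $\xi_2=O_P(r_B)$ as before, and Lemma 4.2 and (A.4) give (5). None of these bounds depends on the choice of local minimizer. □

**Proof of Proposition 4.1.** Conditions (A)–(F) hold with $\kappa=2$, $s_1=p$, $s_2=q$ and $k=l=2$. We work on the event (A.3), on which $\delta_2=O(\beta)$.

Suppose that $A$, $B$ and $w$ exist as described. Then $(A,B)$ is a local minimizer, with $b_{11}$ held fixed, of the objective function with tuning parameters $(w\lambda,\rho/w)$. Write $\sigma=\sigma(A)$, which is $1+o(1)$ by (6). The gradient in $B$ of the smooth part of the objective is $pG$, where
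$$G=E-R,\qquad E=\sigma S_2(A)-V_0,\qquad R=B^{-1}-V_0.$$

By (6), $\|R\|_F^2=O(q\beta^2)$. Among the $q/2-1$ diagonal blocks other than the first, there is thus one, with indices $\{j,j+1\}$, on which the entries of $R$ are $O(\beta)$. Stationarity in $b_{jj}$ gives
$$0=G_{jj}=\tfrac43(\sigma-1)+O(\beta).$$
Hence $\sigma-1=O(\beta)$ and $\|E\|_\infty=O(\beta)$. By (6), $b_{j,j+1}\ne0$ for large $n$, so stationarity in this entry gives $\rho/(wp)=|G_{j,j+1}|=O(\beta)$. Thus $1/w=O(1)$.

Next, stationarity along $t\mapsto(tA,B)$ at $t=1$ gives $w\lambda\|A\|_{\rm off}=-p\,\mathrm{tr}(GB)$. By (6), $\|A\|_{\rm off}\ge p/4$ for large $n$, $\|B\|_F=O(\sqrt q)$, and $\sum_{i,j}|b_{ij}|\le3q/2+Cqr_B=O(q)$. Therefore
$$\frac{wcq\alpha}{4}\le|\mathrm{tr}(GB)|\le\|E\|_\infty\sum_{i,j}|b_{ij}|+\|R\|_F\|B\|_F=O(q\beta).$$
So $w=O(\beta/\alpha)=O(\sqrt{p/q})$. All implied constants depend only on $c$ and $C$, so for large $n$ this contradicts $1/w=O(1)$. □

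**Proof of Proposition 4.2.** Conditions (A)–(F) are immediate, with $\beta^2=(\log q)/n$ and $r_A^2=r_B^2=q\beta^2$. Let $S=n^{-1}\sum_hY_h^TY_h$. By Lemma 4.1, $\|S-I_q\|_\infty=o_P(1)$.

Conditionally on the $i$th coordinates of the observations, the entries $S_{ij}$, $j\ne i$, are independent $N(0,S_{ii}/n)$. If $S_{ii}\ge1/2$ and $q$ is large, each satisfies $|S_{ij}|\ge\beta/2$ with probability at least
$$\Pr\big\{|N(0,1)|\ge\sqrt{(\log q)/2}\big\}\ge q^{-1/2}.$$
By the binomial Chernoff bound and a union bound over $i$, with probability tending to one at least $q^{3/2}/4$ off-diagonal entries satisfy $|S_{ij}|\ge\beta/2$.

At a local minimizer on $\mathcal M$, the scalar $A$, the matrix $B$ and a Lagrange multiplier $\theta$ satisfy
$$AS_{ii}=\theta(B^{-1})_{ii},\qquad|AS_{ij}-\theta(B^{-1})_{ij}|\le\rho=\beta/4\quad(i\ne j).$$
Under (6), $A=1+o(1)$, and the first equation gives $\theta=1+o_P(1)$. Hence, with probability tending to one, $|(B^{-1})_{ij}|\ge\beta/5$ for all the entries counted above. It follows that $\|B^{-1}-I_q\|_F^2\ge q^{3/2}\beta^2/100$. This contradicts (6), which implies $\|B^{-1}-I_q\|_F^2=O(q\beta^2)$. □

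## References

[1] G. Allen, R. Tibshirani, Transposable regularized covariance models with an application to missing data imputation, The Annals of Applied Statistics 4 (2010) 764–790.

[2] K.R. Davidson, S.J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, vol. I, North-Holland, Amsterdam, 2001, pp. 317–366.

[3] C. Franks, R. Oliveira, A. Ramachandran, M. Walter, Near optimal sample complexity for matrix and tensor normal models via geodesic convexity, arXiv:2110.07583.

[4] J. Friedman, T. Hastie, R. Tibshirani, Sparse inverse covariance estimation with the graphical lasso, Biostatistics 9 (2008) 432–441.

[5] J. Janková, S. van de Geer, Inference in high-dimensional graphical models, arXiv:1801.08512.

[6] C. Leng, C.Y. Tang, Sparse matrix graphical models, Journal of the American Statistical Association 107 (2012) 1187–1200.

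[7] X. Lyu, W.W. Sun, Z. Wang, H. Liu, J. Yang, G. Cheng, Tensor graphical model: non-convex optimization and statistical inference, arXiv:1609.04522.

[8] P. Rigollet, J.-C. Hütter, High-dimensional statistics, arXiv:2310.19244.

[9] A. Rothman, P. Bickel, E. Levina, J. Zhu, Sparse permutation invariant covariance estimation, Electronic Journal of Statistics 2 (2008) 494–515.

[10] H. Sun, K. Khare, High dimensional convergence rates for sparse precision estimators for matrix-variate data, arXiv:2507.01741.

[11] W. Sun, Z. Wang, H. Liu, G. Cheng, Non-convex statistical optimization for sparse tensor graphical model, in: Advances in Neural Information Processing Systems, vol. 28, 2015, pp. 1081–1089.

[12] T. Tsiligkaridis, A.O. Hero III, S. Zhou, Convergence properties of Kronecker graphical lasso algorithms, arXiv:1204.0585.

[13] R. Vershynin, Introduction to the non-asymptotic analysis of random matrices, in: Y. Eldar, G. Kutyniok (Eds.), Compressed Sensing: Theory and Applications, Cambridge University Press, 2012, pp. 210–268.

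[14] J. Yin, H. Li, Model selection and estimation in the matrix normal graphical model, Journal of Multivariate Analysis 107 (2012) 119–140.

[15] S. Zhou, Gemini: graph estimation with matrix variate normal instances, The Annals of Statistics 42 (2014) 532–562.
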